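\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Th}[1]{\mathcal{A}_{#1}}

\begin{document}
\title{String Theories with Complement-Free Regular Expressions and Length:
A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of PSPACE-Completeness}
\institute{}
\maketitle

\begin{abstract}
Many queries passed to string solvers are Boolean combinations of regular
membership predicates and linear length constraints, without word equations.
Berzish et al.\ showed that, for complement-free regular expressions over at
least two letters, satisfiability of such formulae is $\PSPACE$-complete, with
or without concatenation. Their upper bound rests on the structure of unary
automata and on small solutions of integer programs. We give a short proof which
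needs neither. All words of a solution are read simultaneously, each at a speed
proportional to its length, and then counters with polynomially many bits
suffice to check the arithmetic. The only results we import are the translation
of regular expressions into automata and Savitch's theorem.
\end{abstract}

\section{Introduction}
String solving asks whether variables can be replaced by words so that a given
formula becomes true. In the analysis of programs which validate their input,
such a formula typically says that some concatenations of variables match, or
fail to match, regular expressions, and that the lengths of the variables obey
linear inequalities. Berzish, Day, Ganesh, Kulczynski, Manea, Mora and
Nowotka~\cite{source} (see also~\cite{journal}) extracted several theories of
this kind from a large collection of benchmarks. Their main result
\cite[Theorem~1]{source} concerns the theory $\Th{slc}$ of complement-free
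regular expressions, length and concatenation, and its concatenation-free
fragment $\Th{sl}$. Over at least two letters, both have a $\PSPACE$-complete
satisfiability problem.

Decision procedures for regular membership and length constraints were given
earlier in~\cite{norn,liang}. The difficulty is to stay within polynomial space.
In~\cite{source}, each variable receives an implicitly represented product
automaton. The lengths accepted by this automaton are described by arithmetic
progressions, following Chrobak~\cite{chrobak}, and the resulting integer
program is solved using a bound on its smallest solutions (cf.~\cite{gathen}).
A closely related route is offered by the work of Lin and Majumdar~\cite{lm}.
They represent words by transition matrices, as is customary for word
equations~\cite{dr}, and enumerate in polynomial space the linear sets of
lengths which belong to given matrices \cite[Lemma~4.4]{lm}. The arithmetic then
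remains to be solved. For a related problem on weighted automata, Filiot,
Mazzocchi and Raskin~\cite{fmr} obtain polynomial space from a small-witness
theorem for reversal-bounded counter machines.

In this paper we prove the full theorem without describing any set of lengths
and without appealing to a bound on solutions or witnesses. We write the
arithmetic as a homogeneous system $C\ell=0$ in the vector $\ell$ of lengths,
guess the words letter by letter, and keep the current value of the left-hand
side in counters. If all words grow at speeds proportional to their final
lengths, these counters contain nothing but rounding errors.

The ingredients have a history. Following the segment from the origin to a
solution by nearby lattice points is an idea we take from Pottier's bound for
linear Diophantine systems~\cite{pottier}. Eisenbrand and Weismantel~\cite{ew}
solve integer programs by searching through bounded partial sums, using the
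Steinitz lemma. Transition matrices are used here as in~\cite{dr,lm}, and our
lower bound is the classical encoding of computations by Meyer and
Stockmeyer~\cite{ms}. Our contribution is to use the rounded segment as a
schedule for reading the words, so that one search checks the regular and the
arithmetic constraints together. We are not aware of an earlier proof of the
theorem along these lines.

\section{Preliminaries}\label{sec:prelim}
Let $A$ be a finite non-empty alphabet, either fixed or listed in the input.
The empty word is $\epsilon$, and $|w|$ is the length of a word $w$. For a tuple
$\mathbf w=(w_1,\dots,w_k)$ of words, $|\mathbf w|$ is the column vector of
their lengths. For a vector $v$, let $\|v\|$ be the largest absolute value of an
entry. A \emph{pattern} is a word over letters and string variables. A
\emph{simple} regular expression is built from $\emptyset$, $\epsilon$ and
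letters by union, concatenation and star.

We use two textbook facts. A simple regular expression can be converted in
polynomial time into an equivalent non-deterministic finite automaton (NFA)
without $\epsilon$-transitions. Every problem decidable in non-deterministic
polynomial space is in $\PSPACE$~\cite{savitch}.

Given finitely many such NFAs, let $Q$ be the disjoint union of their state
sets. The \emph{transition relation} of $w\in A^*$ is
\[
 \mu(w)=\{(p,q)\in Q\times Q \mid
        \text{some path from $p$ to $q$ is labelled $w$}\}.
\]
It occupies $|Q|^2$ bits, and $\mu(uw)=\mu(u)\mu(w)$, where relations are
composed from left to right. One of the NFAs accepts $w$ if and only if $\mu(w)$
relates its initial state to one of its final states.

\section{From Lengths to Bounded Counters}\label{sec:theories}
\noindent\textbf{The theories.}
A formula of $\Th{slc}$ is an arbitrary Boolean combination of atoms of two
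kinds:
\begin{itemize}
\item \emph{membership atoms} $\alpha\in R$, where $\alpha$ is a pattern and $R$
is a simple regular expression;
\item \emph{arithmetic atoms}, which are linear inequalities in integer
variables and lengths $\len(\alpha)$ of patterns, with integer coefficients
written in binary.
\end{itemize}
A \emph{solution} assigns words to the string variables and integers to the
integer variables so that the formula is true. Variables may be repeated within
a pattern, and membership atoms may be negated. A linear equation abbreviates
two inequalities. There are no word equations. In $\Th{sl}$, each pattern is a
single variable or a constant word. Allowing complement inside the regular
expressions gives $\Th{elc}$ and $\Th{el}$, respectively.

\smallskip
\noindent\textbf{An example.}
The formula
\[
 x\in(ab)^*\ \wedge\ \neg\bigl(xyx\in(ab)^*\bigr)\ \wedge\ 2\len(x)-3\len(y)=0
\]
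has the solution $x=(ab)^{3j}$, $y=a^{4j}$ for every $j\ge1$. We can check the
equation with a counter which gains $2$ for each letter of $x$ and loses $3$ for
each letter of $y$. If we read $x$ first, the counter reaches $12j$. If we read
both words at the same speed, it reaches $-4j$. But if we read $y$ at two thirds
of the speed of $x$, the lengths of the prefixes are
$(0,0),(1,0),(2,1),(3,2),\dots$, and the counter cycles through $0,2,1$,
whatever the value of $j$. The membership atoms depend only on the transition
relations of the two words, and these can be computed under any schedule.

\section{Complexity of the Theories}
In this section we state the result and explain its proof. The complete
arguments are in Appendix~\ref{sec:proofs}.

\begin{theorem}[Berzish et al.~\cite{source}]\label{thm:main}
Over an alphabet with at least two letters, satisfiability is $\PSPACE$-complete
for $\Th{slc}$ and for $\Th{sl}$.
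\end{theorem}

For the upper bound, we guess which atoms are true and add slack variables. This
leaves a list of possibly negated membership atoms and a system
$C|\mathbf w|=0$. We then guess the words of $\mathbf w$ from left to right,
remembering only the transition relations of the current prefixes and the image
of their length vector under $C$. If a solution has length vector $\ell$ and
$N\ge1$ bounds its entries, then after $t$ rounds we may have read the prefixes
of lengths $\lfloor t\ell/N\rfloor$. This vector differs by less than $1$ in
each coordinate from $t\ell/N$, which lies in the kernel of $C$. Hence its image
under $C$ has polynomially many bits, however long the words are.

\begin{remark}
The proof also bypasses two steps of the 2021 preprint~\cite{source} which need
repair. Its upper bound keeps one progression of lengths per state, given by a
shortest accepting path and a shortest cycle through that state. In general more
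progressions are required: for the minimal deterministic automaton of
$(aa\cup bbb)^*$, these ones miss the length $5$. Its lower bound converts NFAs
into regular expressions in polynomial time, whereas this conversion can require
exponential size~\cite{ez}. Neither point affects the truth of the theorem.
\hfill$\triangleleft$
\end{remark}

A bound on the size of solutions now follows from the algorithm, and so does the
decidability result \cite[Theorem~2]{source}.

\begin{corollary}\label{cor:more}
Every satisfiable $\Th{slc}$ formula of size $n$ has a solution in which all
lengths of words and absolute values of integers are at most $2^{n^{O(1)}}$.
Moreover, satisfiability is decidable for $\Th{elc}$ and $\Th{el}$.
\end{corollary}

\section{Conclusion}
Satisfiability for $\Th{slc}$ can be decided by a single search which stores one
transition relation per string variable and one bounded counter per linear
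equation. The argument uses the freedom to read each word at its own speed. Word
equations and string-number conversion tie the letters of different variables
together, and we make no claim about theories which contain them.

\begin{thebibliography}{99}
\bibitem{norn} Abdulla, P.A., Atig, M.F., Chen, Y.-F., Hol\'ik, L., Rezine, A.,
R\"ummer, P., Stenman, J.: String constraints for verification. In: CAV (2014)

\bibitem{source} Berzish, M., Day, J.D., Ganesh, V., Kulczynski, M., Manea, F.,
Mora, F., Nowotka, D.: String theories involving regular membership predicates:
From practice to theory and back. arXiv:2105.07220 (2021)

\bibitem{journal} Berzish, M., Day, J.D., Ganesh, V., Kulczynski, M., Manea, F.,
Mora, F., Nowotka, D.: Towards more efficient methods for solving
regular-expression heavy string constraints. Theor. Comput. Sci. \textbf{943}
(2023)

\bibitem{chrobak} Chrobak, M.: Finite automata and unary languages. Theor.
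Comput. Sci. \textbf{47} (1986)

\bibitem{dr} Diekert, V., Robson, J.M.: Quadratic word equations. In: Jewels are
Forever. Springer (1999)

\bibitem{ez} Ehrenfeucht, A., Zeiger, P.: Complexity measures for regular
expressions. J. Comput. Syst. Sci. \textbf{12} (1976)

\bibitem{ew} Eisenbrand, F., Weismantel, R.: Proximity results and faster
algorithms for integer programming using the Steinitz lemma. arXiv:1707.00481
(2017)

\bibitem{fmr} Filiot, E., Mazzocchi, N., Raskin, J.-F.: Decidable weighted
expressions with Presburger combinators. arXiv:1706.08855 (2017)

\bibitem{gathen} von zur Gathen, J., Sieveking, M.: A bound on solutions of
linear integer equalities and inequalities. Proc. Amer. Math. Soc. \textbf{72}
(1978)

\bibitem{liang} Liang, T., Tsiskaridze, N., Reynolds, A., Tinelli, C., Barrett,
C.: A decision procedure for regular membership and length constraints over
unbounded strings. In: FroCoS (2015)

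\bibitem{lm} Lin, A.W., Majumdar, R.: Quadratic word equations with length
constraints, counter systems, and Presburger arithmetic with divisibility. Log.
Methods Comput. Sci. \textbf{17}(4) (2021). arXiv:2007.15478

\bibitem{ms} Meyer, A.R., Stockmeyer, L.J.: The equivalence problem for regular
expressions with squaring requires exponential space. In: 13th Symposium on
Switching and Automata Theory (1972)

\bibitem{pottier} Pottier, L.: Minimal solutions of linear Diophantine systems:
Bounds and algorithms. In: RTA (1991)

\bibitem{savitch} Savitch, W.J.: Relationships between nondeterministic and
deterministic tape complexities. J. Comput. Syst. Sci. \textbf{4} (1970)
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:upper}
Satisfiability for $\Th{slc}$ is in $\PSPACE$.
\end{lemma}
\begin{proof}
By Savitch's theorem, a non-deterministic polynomial-space algorithm suffices.
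Let $\varphi$ be the input formula.

\smallskip\noindent\emph{Normal form.}
Replace each integer variable by a difference $\len(y)-\len(y')$ with fresh
string variables $y,y'$, and expand the length of each pattern as a sum. Guess
truth values for the atoms, and reject unless they make $\varphi$ true. Keep the
true atoms and negate the false ones, writing $\neg(\tau\le0)$ as $1-\tau\le0$.
Add a fresh string variable $e$ and the atom $e\in a$ for some letter $a$, so
that $\len(e)=1$. Finally, replace each inequality
$\sum_i c_i\len(x_i)+d\le0$ by
\[
  \sum_i c_i\len(x_i)+d\len(e)+\len(z)=0,
\]
using a fresh string variable $z$ each time.

Call all the string variables $x_1,\dots,x_k$. In polynomial time we have
obtained a list $\mathcal L$ of possibly negated membership atoms and a matrix
$C\in\mathbb Z^{m\times k}$. The formula $\varphi$ is satisfiable if and only
if, for some guess, there is a tuple $\mathbf w\in(A^*)^k$ such that
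\begin{equation}\label{eq:normal}
  \mathbf w\text{ satisfies }\mathcal L
  \qquad\text{and}\qquad C|\mathbf w|=0 .
\end{equation}

Build NFAs for the expressions in $\mathcal L$, and let $Q$ and $\mu$ be as in
Section~\ref{sec:prelim}. From $\mu(w_1),\dots,\mu(w_k)$ alone we can decide in
polynomial time whether $\mathbf w$ satisfies $\mathcal L$. Indeed, to find the
truth value of $\alpha\in R$, compose the relations of the symbols of $\alpha$,
taking $\mu(w_i)$ for $x_i$, and inspect the initial and final states of the NFA
for $R$.

\smallskip\noindent\emph{The search.}
Let $B$ be the sum of the absolute values of the entries of $C$. Start with
$M_1=\dots=M_k=\mu(\epsilon)$ and $v=0\in\mathbb Z^m$, and repeat the following.
\begin{enumerate}
\item If $v=0$ and $M_1,\dots,M_k$ pass the above test for $\mathcal L$, accept.
\item Guess $\mathbf u\in(A\cup\{\epsilon\})^k$. Set $M_i:=M_i\,\mu(u_i)$ for
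all $i$, and $v:=v+C|\mathbf u|$.
\item If $\|v\|>B$, reject.
\end{enumerate}
The search stores $k|Q|^2$ bits and $m$ integers of absolute value at most $2B$,
so it uses polynomial space. At step~1 the tuple $(M_1,\dots,M_k,v)$ has at most
$K=2^{k|Q|^2}(2B+1)^m$ possible values, and a shortest accepting run repeats
none of them. We may therefore stop every run after $K$ rounds with a binary
counter.

\smallskip\noindent\emph{Soundness.}
Let $w_i$ be the concatenation of the guesses $u_i$ made so far. By induction,
$M_i=\mu(w_i)$ and $v=C|\mathbf w|$. Thus $\mathbf w$
satisfies~\eqref{eq:normal} when the search accepts.

\smallskip\noindent\emph{Completeness.}
Let $\mathbf w$ satisfy~\eqref{eq:normal}. Put $\ell=|\mathbf w|$ and
$N=\max(1,\|\ell\|)$, and define
\[
  p(t)=\Bigl\lfloor \frac tN\,\ell\Bigr\rfloor\qquad(t=0,\dots,N),
\]
rounding each coordinate. Then $p(0)=0$ and $p(N)=\ell$. As $0\le\ell_i/N\le1$,
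each coordinate of $p(t)-p(t-1)$ is $0$ or $1$. So the search can guess its
letters in such a way that, after round $t$, it has read the prefix of $w_i$ of
length $p_i(t)$, for every $i$. Since $C\ell=0$, at that moment
\[
  \|v\|=\|Cp(t)\|=\Bigl\|C\Bigl(p(t)-\frac tN\,\ell\Bigr)\Bigr\|\le B,
\]
because all entries of $p(t)-\frac tN\ell$ lie in $(-1,0]$. Hence step~3 never
rejects. After round $N$ we have $M_i=\mu(w_i)$ and $v=0$, so the search has an
accepting run. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
Over an alphabet with at least two letters, satisfiability for $\Th{sl}$ is
$\PSPACE$-hard, even with one variable and no arithmetic atoms.
\end{lemma}
\begin{proof}
We use the encoding of computations from~\cite{ms}. Let $0,1\in A$, and fix a
deterministic one-tape Turing machine $T$ working in polynomial space. Given an
input, choose a polynomially bounded $s\ge2$ such that the input and the
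computation fit into $s-1$ cells. Write a configuration as $\#$ followed by
these cells, with the state attached to the scanned cell, and let a halting
configuration repeat forever. The successive configurations form an infinite
word $\gamma=\gamma_1\gamma_2\cdots$ over an alphabet $\Gamma$. The next content
of a cell is determined by that cell and its two neighbours, so
\[
  \gamma_{i+s}=f(\gamma_{i-1},\gamma_i,\gamma_{i+1})\qquad(i\ge2)
\]
for a function $f\colon\Gamma^3\to\Gamma$, where $\Gamma$ and $f$ depend only on
$T$. This recurrence determines $\gamma$ from its prefix
$I=\gamma_1\cdots\gamma_{s+1}$, which is the initial configuration followed by
$\#$.

After adding unused symbols and extending $f$ arbitrarily, identify $\Gamma$
with the set of blocks $\{0,1\}^r$ for some $r\ge1$. Write $\Gamma$ also for the
expression $(0\cup1)^r$, and let $H$ be the union of the blocks which carry an
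accepting state. With powers written out, the formula
\[
 x\in I\,\Gamma^*\ \wedge\ x\in\Gamma^*H\,\Gamma^*\ \wedge
 \bigwedge_{\substack{a,b,c,d\in\Gamma\\ d\ne f(a,b,c)}}
 \neg\bigl(x\in\Gamma^*\,abc\,\Gamma^{s-2}\,d\,\Gamma^*\bigr)
\]
can be computed in polynomial time. The first atom and the negated atoms say
exactly that $x$ is a prefix of $\gamma$ consisting of at least $s+1$ whole
blocks. The second atom says that this prefix contains an accepting state. Hence
the formula is satisfiable if and only if $T$ accepts its input. \qed
\end{proof}

\medskip\noindent\textbf{Theorem~\ref{thm:main}.}
\emph{Over an alphabet with at least two letters, satisfiability is
$\PSPACE$-complete for $\Th{slc}$ and for $\Th{sl}$.}
\begin{proof}
As $\Th{sl}$ is a fragment of $\Th{slc}$, Lemmas~\ref{lem:upper}
and~\ref{lem:lower} apply to both theories. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:more}]
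A shortest accepting run in Lemma~\ref{lem:upper} guesses words of length less
than $K=2^{n^{O(1)}}$, and each original integer variable is a difference of two
such lengths. If the expressions contain complements, equivalent NFAs can still
be computed, using the subset construction. The size of the NFAs plays no role
in the termination, soundness or completeness of the search, so the same
algorithm decides $\Th{elc}$ and $\Th{el}$. \qed
\end{proof}

\end{document}
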